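# The Price of a Margin in Inverse Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** That a given perfect matching of $K_{n,n}$ is optimal can be expressed by $O(n^2)$ linear constraints on the weights. To express that it beats every other matching by a margin, Daumé, Khuller, Purohit and Sanders use $n^3$ constraints. We ask whether the extra factor is necessary, and how much of it can be saved if the margin need only be right to within a factor $\alpha$. We show that an exact margin requires $\lfloor n/3\rfloor^3$ constraints, whatever auxiliary variables are used. For an approximate margin the answer is $n^2+n^3/\alpha^2$, up to a factor $n^{o(1)}$. The lower bound holds for deterministic and randomized formulations alike. It is attained by a randomized formulation that never accepts weights with too small a margin. In particular, nearly quadratic size achieves the factor $\sqrt n$, whereas the Hamming margin used in structured prediction achieves only the factor $n$.

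## 1 Introduction

An inverse optimization problem asks for the smallest change to a weight vector that makes a prescribed solution optimal. The usual approach is to describe the acceptable weight vectors by linear constraints and pass them to a solver. Much then depends on how short this description can be.

Consider a perfect matching $M$ of $K_{n,n}$. By duality, one constraint per edge expresses that $M$ has maximum weight. A learning system, such as one that aligns the words of a sentence with those of its translation, needs more: $M$ should beat every other perfect matching by a margin $\delta>0$. Daumé, Khuller, Purohit and Sanders [5] observed that this holds exactly when all directed cycles of an auxiliary graph have length at least $\delta$. They expressed this condition with all-pairs distance variables and $n^3$ constraints. Their learner solves one such program for each training example.

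It is natural to ask whether a margin has to cost a factor of $n$. A learner can also tolerate a margin that is only approximately the requested one, so we ask for the whole tradeoff between the size of the program and the accuracy of the margin.

### 1.1 Related Work

Taskar et al. [17] require a margin proportional to the Hamming distance from $M$, which takes $O(n^2)$ constraints. As a substitute for a uniform margin this loses a factor $n$. Their formulation and that of [5] are the two ends of our tradeoff. With zero margin the feasible region is the polar of a radial cone, and formulations of such cones are studied by Walter and Weltge [19].

Lower bounds on formulations go through nonnegative factorizations, following Yannakakis [20] and, for approximations, Braun et al. [2]. The closest general method approximates the factors by juntas [4, 11]. It is well suited to constant $\alpha$. However, it needs additive error below $1/\alpha$ on entries of order one, and we do not see how to obtain the correct power of $\alpha$ from it.

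The closest result in the cubic range is the $\Omega(n^3/\log^7 n)$ bound of Pelleriti and Pokutta [12] for exact formulations of the spanning tree polytope. Like them, and like Pokutta [14] in the symmetric case, we test a factorization against a signed combination of its entries. The noise operator is used for related purposes in [13]. We know of no published superquadratic bound for the margin polyhedron.

### 1.2 Contribution and Techniques

Let $K_\delta$ be the set of arc lengths on the complete digraph under which every directed cycle has length at least $\delta$. An $\alpha$-formulation describes a set between $K_\alpha$ and $K_1$. A randomized one always describes a subset of $K_1$, and accepts each fixed point of $K_\alpha$ with probability at least $1/2$.

**Theorem 1.** *Every exact formulation of $K_1$ has at least $\lfloor n/3\rfloor^3$ inequalities.*

**Theorem 2.** *For $1\le\alpha\le n$, every deterministic or randomized $\alpha$-formulation has size*
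$$\Omega\Big(n^2+\frac{n^3}{\alpha^2\log^{28}n}\Big).$$

**Theorem 3.** *For $1\le\alpha\le n$, one can sample in polynomial time a randomized $\alpha$-formulation of size*
$$\Big(n^2+\frac{n^3}{\alpha^2}\Big)\,2^{O(\sqrt{\log n\log\log n})}.$$
*It accepts each fixed point of $K_\alpha$ with probability $1-n^{-\omega(1)}$.*

Thus the formulation of [5] is optimal up to a constant, and its exponent remains optimal for every $\alpha=n^{o(1)}$. The lower bounds also apply to inverse matroid intersection, which contains this problem.

We do not determine the deterministic tradeoff when $\alpha$ is a power of $n$. There our upper bound is only $O(n^3/\alpha)$. All our bounds concern the size of a formulation, not the running time of arbitrary algorithms.

For Theorem 2 we place the vertices at random on a circle and split the slack of a triangle into four nonnegative parts. We bound the errors by the fluctuations of these parts, and the fluctuations by the very quantity being estimated. This avoids the need for additive accuracy $1/\alpha$.

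For Theorem 3 we reduce to the case where only about $n^2/\alpha$ arcs are short. The formulation cannot know which arcs these are. It therefore routes all arcs through small random networks, in which the short ones rarely collide.

Section 2 gives the definitions, and Sections 3, 4 and 5 prove the three theorems. Section 6 returns to online learning.

## 2 Problem Description

Write $M=\{x_vy_v:v\in V\}$ with $|V|=n$. Let $A$ be the arc set of the complete loopless digraph on $V$. As in [5], a weight function $w$ defines lengths
$$l_{uv}=w(x_uy_u)-w(x_vy_u).$$
Any other perfect matching corresponds to a nonempty set of disjoint directed cycles, whose total length is the weight lost. So $M$ is $\delta$-optimal if and only if $l$ belongs to
$$K_\delta=\{l\in\mathbb R^A:\ l(C)\ge\delta\text{ for every directed cycle }C\}.$$
The map $w\mapsto l$ is linear and onto, so we may work with $l$. For a potential $\pi\in\mathbb R^V$ put $(\partial\pi)_{uv}=\pi_v-\pi_u$. Adding $\partial\pi$ changes no cycle length. Also, $l\in K_0$ if and only if $l+\partial\pi\ge0$ for some $\pi$.

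**Definition 1 (Formulation).** A *formulation* is a system of linear equations and inequalities in $l$ and any auxiliary variables. Its *size* is the number of inequalities. It *describes* the projection $Q$ of its solution set onto $l$.

**Definition 2 ($\alpha$-Formulation).** An *$\alpha$-formulation* is one with $K_\alpha\subseteq Q\subseteq K_1$. A *randomized $\alpha$-formulation* of size $N$ is a finitely supported distribution on formulations of size at most $N$, such that $Q\subseteq K_1$ always and $\Pr[l\in Q]\ge1/2$ for each $l\in K_\alpha$.

Minimizing $\|w'-w\|_2$ subject to $l(w')\in\delta Q$ can only return weights under which $M$ is $\delta$-optimal. The perturbation is at most the optimum for margin $\alpha\delta$, provided that this one optimal point is accepted. This is why the randomized notion suffices for inverse optimization.

We use the following consequence of Farkas' lemma [20]. If a formulation of size $N$ describes $Q\subseteq K_1$, there are nonnegative functions $a_j,b_j$, with $a_0=1$, such that
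$$l(C)-1=\sum_{j=0}^N b_j(C)\,a_j(l)\qquad\text{for all }l\in Q\text{ and all cycles }C.\tag{1}$$
Here $a_j(l)$ is the slack of inequality $j$ at a chosen solution above $l$.

**Conventions.** Fix disjoint sets $V_1,V_2,V_3\subseteq V$ of size $\nu=\lfloor n/3\rfloor$. A *triangle* is a cycle $t=(a,b,c)\in V_1\times V_2\times V_3$.

In Sections 4 and 5, $n$ is large and $\lambda=\lceil\ln^2n\rceil$. *Negligible* means $n^{-\omega(1)}$, and *w.h.p.* means except with negligible probability. We use two Chernoff bounds for a sum $X$ of independent variables in $[0,b]$:

- $X\le2\mathbb EX+\lambda b$ w.h.p.
- If $\mathbb EX=\Omega(\lambda b)$, then $|X-\mathbb EX|\le\mathbb EX/30$ w.h.p.

## 3 Exact Margins

We begin with the exact case, where the zeros in (1) are enough.

*Proof of Theorem 1.* Give each vertex an independent uniform bit. List the vertices in six groups: $V_1$ with bit 0, $V_2$ with bit 1, $V_3$ with bit 0, $V_1$ with bit 1, $V_2$ with bit 0, and $V_3$ with bit 1. Complete this to a linear order of $V$, and let $l\in K_1$ be the indicator vector of the backward arcs. Checking the eight cases shows that $l(t)-1$ is 1 if the three bits of $t$ are equal, and 0 otherwise. In particular $b_0(t)=0$ in (1).

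Let $\mathcal T_j=\{t:b_j(t)>0\}$, and let $P_j$ be the probability that every triangle in $\mathcal T_j$ has equal bits. This event occurs whenever $a_j(l)>0$. Each triangle has equal bits with probability $1/4$, so
$$\nu^3/4\le\sum_{j=1}^N|\mathcal T_j|\,P_j.$$

Suppose first that $\mathcal T_j$ is connected as a hypergraph, with $n_i$ vertices in $V_i$. Then $|\mathcal T_j|\le n_1n_2n_3\le2^{n_1+n_2+n_3-3}$ and $P_j=2^{1-n_1-n_2-n_3}$, so the product is at most $1/4$. If there are $g$ components, their events are independent and each has probability at most $1/4$. The product is then at most $g4^{-g}\le1/4$. Hence $N\ge\nu^3$. ∎

There is a simple interpolation between the formulations of [5] and [17].

**Proposition 1.** *For $1\le\alpha\le n$ there is a deterministic $\alpha$-formulation of size $O(n^3/\alpha)$.*

*Proof.* Partition $V$ into $O(n/\alpha)$ sets of size at most $\alpha$. For each part $W$, take a potential $\pi^W$ and require $l_{uv}+(\partial\pi^W)_{uv}\ge\mathbf 1[u\in W]$ on all arcs. This is feasible exactly when $l(C)\ge|V(C)\cap W|$ for all $C$ and $W$. That condition holds on $K_\alpha$ and implies $l\in K_1$. ∎

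## 4 Lower Bounding Approximate Formulations

Let $k$ be the least even integer with $2^k\ge3\alpha$. Put $q=2^{k+2}\le48\alpha$ and $\tau=n^{-10}$. Expectations are over uniform *positions* $x\in\mathbb Z_q^V$.

The *displacement* of an arc $uv$ is $x_v-x_u$. A *pattern* is a triple of elements of $\mathbb Z_q$ with sum zero, and a triangle *shows* the pattern if these are the displacements of its three arcs. This happens with probability $q^{-2}$. Given a pattern, the position of one vertex of a triangle prescribes the positions of the other two.

### 4.1 Triangles that affect one factor

The first lemma combines a sunflower-type extraction, in the spirit of Razborov's bound for triangle detection [15], with a simple case of polynomial concentration [10].

**Lemma 1.** *Let $f:\mathbb Z_q^V\to[0,1]$ and let $p$ be a pattern. There is a set $H$ of $O(q\lambda^6)$ arcs such that all but $O(q^2\lambda^6)$ of the triangles $t$ with no arc in $H$ satisfy*
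$$\big|\mathbb E[f\mid t\text{ shows }p]-\mathbb Ef\big|\le\tfrac1{10}\mathbb Ef+\tau.\tag{2}$$

*Proof.* We treat the two directions of violation separately. Among the triangles that violate (2) in one direction, take a maximal family $\mathcal T$ in which each arc lies in at most $q$ triangles. At most $3|\mathcal T|/q$ arcs lie in exactly $q$, and every violating triangle outside $\mathcal T$ contains such an arc. So it suffices to show $|\mathcal T|<q^2\lambda^6$.

Suppose otherwise. If some vertex lies in at least $q^2\lambda^4$ triangles of $\mathcal T$, keep only these, rotate the names of the parts so that this vertex is in $V_1$, and put $\Gamma=\lambda^2$. If there is no such vertex, put $\Gamma=\lambda^4$. In both cases $|\mathcal T|\ge q^2\Gamma\lambda^2$, and each vertex of $V_2\cup V_3$ lies in at most $q^2\Gamma$ triangles of $\mathcal T$.

Let $Z$ count the triangles of $\mathcal T$ that show $p$. We reveal the positions one part at a time. All counts below are within $\mathcal T$, and all bounds on random sums hold w.h.p.

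*Reveal $V_1$.* For $v\in V_2\cup V_3$ and $z\in\mathbb Z_q$, let $Y(v,z)$ count the triangles through $v$ whose first vertex has the position prescribed by $x_v=z$. This sum has independent terms at most $q$ and mean at most $q\Gamma$, so $Y(v,z)\le3q\Gamma$. Let $Y(b,c,z)$ be the contribution to $Y(c,z)$ of the triangles through $b$. Its terms and its mean are at most 1, so $Y(b,c,z)\le2\lambda$.

*Reveal $V_2$.* The number of triangles whose first arc has the right displacement is $Y=\sum_bY(b,x_b)$. Its conditional mean is $|\mathcal T|/q$ and its terms are at most $3q\Gamma$. So $Y=(1\pm\frac1{30})|\mathcal T|/q$. Let $Z(c,z)$ count the triangles through $c$ whose other two vertices have the positions prescribed by $x_c=z$. Its conditional mean is $Y(c,z)/q\le3\Gamma$ and its terms are at most $2\lambda$. So $Z(c,z)\le8\Gamma$.

*Reveal $V_3$.* The sum $Z=\sum_cZ(c,x_c)$ has conditional mean $Y/q$ and terms at most $8\Gamma$. So $Z=(1\pm\frac1{30})Y/q$.

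Thus $|Z-\mathbb EZ|\le\mathbb EZ/10$ w.h.p. Since $0\le Z\le q^2\,\mathbb EZ$ always,
$$\big|\mathbb E[fZ]/\mathbb EZ-\mathbb Ef\big|\le\tfrac1{10}\mathbb Ef+\tau.$$
But $\mathbb E[fZ]/\mathbb EZ$ is the average of $\mathbb E[f\mid t\text{ shows }p]$ over $\mathcal T$. This contradicts the choice of $\mathcal T$. ∎

### 4.2 Sums of few factors

Consider functions on $\mathbb Z_q^U$ with $U\subseteq V$. Let $T$ be the noise operator that resamples each coordinate independently with probability $1/2$, and define
$$\|f\|=\mathbb E|Tf|,\qquad\operatorname{osc}f=\|f-\mathbb Ef\|.$$
Both are seminorms, and neither changes when all positions are translated. We have $|\mathbb Ef|\le\|f\|$ and $\operatorname{osc}f\le2\|f\|$. If $f\ge0$, then $\|f\|=\mathbb Ef$. Write $f^{c\to z}$ for $f$ with $x_c$ fixed to $z$.

**Lemma 2.** *If $0\le f\le3/\tau$ and $\operatorname{osc}f\le1$, then for every $z\in\mathbb Z_q$,*
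$$\sum_{c\in U}\min\{1,\|f^{c\to z}-f\|^2\}=O(q\lambda^4).$$

*Proof.* Let $E_c$ average over coordinate $c$. Put $D_c=I-E_c$, $g=Tf-\mathbb Ef$ and $|\nabla g|=(\sum_c(D_cg)^2)^{1/2}$. We first prove a gradient bound of Bernstein–Markov type (see [6] for the cube):
$$\mathbb E|\nabla g|\le12\lambda^2.\tag{3}$$

In the Fourier expansion over $\mathbb Z_q^U$, the operator $T$ multiplies a character depending on $i$ coordinates by $2^{-i}$. Let $g'$ be the part of $g$ with $i\le\lambda$. The $L_2$ norm of $g-g'$ is at most $3\cdot2^{-\lambda}/\tau$, which is negligible. Hence $\mathbb E|g'|\le2$.

For $W\subseteq U$ and $\rho\in[0,1]$, the operator $T^W_\rho=\prod_{c\in W}(\rho I+(1-\rho)E_c)$ is a contraction in $L_1$. So for any function $\sigma$ with values $\pm1$, the expression $\mathbb E[\sigma\,T^W_\rho g']$ is a polynomial in $\rho$ of degree at most $\lambda$, bounded by 2 on $[0,1]$. Its derivative at 1 is $\mathbb E[\sigma\sum_{c\in W}D_cg']$. Markov's inequality for polynomials therefore gives
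$$\mathbb E\Big|\sum_{c\in W}D_cg'\Big|\le4\lambda^2.$$
It follows that $\mathbb E|\sum_c\pm D_cg'|\le8\lambda^2$ for every choice of signs. By Khintchine's inequality, $\mathbb E|\nabla g'|\le8\sqrt2\,\lambda^2$. Returning to $g$ adds a negligible amount, which proves (3).

Put $\chi_c=\mathbb E|D_cg|$ and $\phi_c=\mathbb E[\,|D_cg|\mid x_c=z]$. We have
$$T(f-E_cf)=D_cg,\qquad T(f^{c\to z}-E_cf)=2(D_cg)^{c\to z}.$$
So $\|f^{c\to z}-f\|\le2\phi_c+\chi_c$. By convexity and (3), $\sum_c\chi_c^2=O(\lambda^4)$.

Finally let $\psi_c=\min\{1,\phi_c\}$, $X=\sum_c\psi_c^2\,\mathbf 1[x_c=z]$ and $S=\mathbb EX=\frac1q\sum_c\psi_c^2$. By Cauchy–Schwarz,
$$S\le\mathbb E\sum_c\psi_c\mathbf 1[x_c=z]\,|D_cg|\le\mathbb E\big[\sqrt X\,|\nabla g|\big]\le12\lambda^2\sqrt{2S+\lambda}+1.$$
The last step holds because $X\le2S+\lambda$ w.h.p. and the integrand is polynomially bounded. Thus $S=O(\lambda^4)$, and the lemma follows. ∎

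In the next lemma each coordinate is tested against a function of its own.

**Lemma 3.** *Let $W\subseteq U$ and $z\in\mathbb Z_q$. Let $f_c:\mathbb Z_q^U\to[0,3]$, for $c\in W$, be functions spanning a space of dimension $L$. Then all but $O(Lq\lambda^6)$ indices $c$ satisfy*
$$\|f_c^{c\to z}-f_c\|\le(\operatorname{osc}f_c+\tau)/\lambda.\tag{4}$$

*Proof.* Assume $L\ge1$. Put $v_c=f_c/(\operatorname{osc}f_c+\tau)$ and view these as vectors in $\mathbb R^L$. We construct a volumetric spanner [9] by the exchange argument of [1].

Choose $e_1,\dots,e_{2L}$ among the $v_c$, with repetition allowed, to maximize the determinant of $X=\sum_ie_ie_i^\top$. Since $\sum_ie_i^\top X^{-1}e_i=L$, some member $e$ has $e^\top X^{-1}e\le1/2$. Replacing it by $v_c$ multiplies the determinant by
$$(1+v_c^\top X^{-1}v_c)(1-e^\top X^{-1}e)+(e^\top X^{-1}v_c)^2.$$
Hence $v_c^\top X^{-1}v_c\le1$. With $\beta_i=e_i^\top X^{-1}v_c$ we get $v_c=\sum_i\beta_ie_i$ and $\sum_i\beta_i^2\le1$. Therefore
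$$\|v_c^{c\to z}-v_c\|^2\le\sum_i\|e_i^{c\to z}-e_i\|^2.$$

If (4) fails for $c$, then $\sum_i\min\{1,\|e_i^{c\to z}-e_i\|^2\}\ge\lambda^{-2}$. By Lemma 2, these sums add up to $O(Lq\lambda^4)$ over all $c$. ∎

### 4.3 Putting it together

*Proof of Theorem 2.* Consider a randomized $\alpha$-formulation of size $N$.

**The quadratic term.** Some $Q$ in the support contains a positive fraction of the box $[\alpha,2\alpha]^A\subseteq K_\alpha$, and so is full-dimensional. The directed cycles span a space of dimension $(n-1)^2$. Hence (1) gives $N+1\ge(n-1)^2$.

**The factorization.** For $x\in\mathbb Z_q^V$, let $l^x_{uv}$ be $\alpha/q$ times the representative of $x_v-x_u$ in $\{1,\dots,q\}$. Every cycle length is a positive multiple of $\alpha$, so $l^x\in K_\alpha$. Put $\omega(x,t)=l^x(t)/\alpha\in\{1,2,3\}$.

Draw $\lambda$ independent formulations. For some outcome, the set $\mathcal X$ of those $x$ for which at least one of them accepts $l^x$ has probability at least $1-2^{-\lambda}$. For each $x\in\mathcal X$, apply (1) in the first formulation that accepts $l^x$, and set all other factors to zero. Dividing by $\alpha$ gives
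$$\mathbf 1_{\mathcal X}(x)\big(\omega(x,t)-1/\alpha\big)=\sum_{j=1}^rb_j(t)\,a_j(x),\qquad r\le\lambda(N+1).\tag{5}$$
Each $a_j$ depends only on $l^x$, so it is translation invariant. Discard the $a_j$ that vanish identically and scale the rest to have maximum 1. Then $b_j\le3$.

Assume that $rq^2\lambda^{13}\le c_0n^3$ for a small constant $c_0$. It suffices to derive a contradiction.

**Choosing a triangle.** Put $s_i=(-2)^i$. For $0\le i\le k$, the *patterns of level $i$* are the three rotations of $(s_i,s_i,s_{i+1})$. On a triangle showing such a pattern, $\omega$ takes the value $\omega_i$, where $\omega_i=1$ for even $i$ and $\omega_i=2$ for odd $i$.

Let $H_j$ be the union, over these $3(k+1)$ patterns, of the sets that Lemma 1 gives for $a_j$. For an arc $e$ put $J_e=\{j:e\in H_j\}$. Then $\sum_e|J_e|=O(rkq\lambda^6)$.

For each triangle $t$, split the right side of (5) as
$$f_{t,0}+\sum_{e\in t}f_{t,e}.$$
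Term $j$ goes to the first arc $e$ of $t$ with $j\in J_e$, and to $f_{t,0}$ if there is none. All four parts take values in $[0,3]$.

Let $f_{t,e,s}$ be $f_{t,e}$ with the tail of $e$ fixed at position 0 and its head at position $s$. For fixed $e$ and $s$, these functions are indexed by the third vertex of $t$, and they span a space of dimension at most $|J_e|$.

We want a triangle $t$ with the following two properties for each of our patterns.

1. Every $a_j$ assigned to $f_{t,0}$ satisfies (2).
2. For each arc $e$ of $t$, the function $f_{t,e,s}$ satisfies (4). Here $s$ is the displacement of $e$ in the pattern, $c$ is the third vertex, and $z$ is its prescribed position.

By Lemma 1, the first property excludes $O(rkq^2\lambda^6)$ triangles. By Lemma 3, the second excludes $O(rk^2q^2\lambda^{12})$. Since $k^2=O(\lambda)$ and $c_0$ is small, some triangle remains. Fix it and drop it from the notation.

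**Two recurrences.** Define
$$F_i=\sum_{e\in t}\mathbb Ef_{e,s_i},\qquad\Phi_i=\sum_{e\in t}\operatorname{osc}f_{e,s_i},\qquad\mu=\mathbb Ef_0,\qquad m=F_0+\mu+n^{-6}.$$
Let $L_i$ be the sum of $\mathbb E[f_0\mid t\text{ shows }p]$ over the three patterns $p$ of level $i$. Property 1 and $r\le n^3$ give
$$|L_i-3\mu|\le0.3\mu+9n^{-7}.\tag{6}$$

Fix the positions of the three vertices of $t$ so that it shows a pattern of level $i$. The left side of (5) then equals the constant $\omega_i-1/\alpha$, except with the negligible probability $q^32^{-\lambda}$. Up to translation, the part belonging to $e$ becomes $f_{e,s}^{c\to z}$, which Property 2 compares with $f_{e,s}$. Over the three patterns of the level, each arc has displacement $s_i$ twice and $s_{i+1}$ once.

Taking means and adding over the three patterns gives
$$\big|2F_i+F_{i+1}+L_i-3(\omega_i-1/\alpha)\big|\le(2\Phi_i+\Phi_{i+1})/\lambda+\tau.\tag{7}$$

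Next, in each pattern, solve (5) for the part whose arc has displacement $s_{i+1}$, and apply $\operatorname{osc}$. The restriction of $f_0$ is nonnegative, so it contributes at most twice its mean. Adding over the three patterns gives
$$(1-2/\lambda)\,\Phi_{i+1}\le2(1+2/\lambda)\,\Phi_i+2L_i+\tau.$$
We have $\Phi_0\le2F_0$, $L_i=O(m)$ and $k=o(\lambda)$. Induction therefore yields
$$\Phi_i=O(2^im)\qquad\text{for }0\le i\le k+1.\tag{8}$$

**The contradiction.** Add the expressions inside the absolute value in (7), for $0\le i\le k$, with weights $(-1/2)^i$. By (8), the result has absolute value $O(km/\lambda)+2\tau=o(m)$. Since $k$ is even,
$$\sum_i(-\tfrac12)^i(2F_i+F_{i+1})=2F_0+2^{-k}F_{k+1},\qquad\sum_i(-\tfrac12)^i\omega_i=2^{-k},\qquad\sum_i(-\tfrac12)^i\ge\tfrac23.$$
By (6), $\sum_i(-\frac12)^iL_i\ge\mu-n^{-6}$. Hence
$$m-2n^{-6}\le2F_0+\mu-n^{-6}\le3\cdot2^{-k}-\frac2\alpha+o(m)\le-\frac1\alpha+o(m).$$
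This forces $1/\alpha\le2n^{-6}$, although $\alpha\le n$. ∎

## 5 A Randomized Formulation

### 5.1 Reduction to sparse orders

A *$\Delta$-block order* $G$ is obtained by partitioning $V$ into linearly ordered blocks of size at most $\Delta$ and taking all forward arcs within blocks. It is transitive and acyclic, and has at most $n\Delta$ arcs. Let $d^G$ be 0 on the arcs of $G$ and 1 on all other arcs.

We use Seymour's theorem [16] in the weighted form of Even et al. [7]: there is $\rho=O(\log n\log\log n)$ such that, for all arc costs $c\ge0$ and every nonnegative $y\in K_1$, some feedback arc set costs at most $\rho\,c^\top y$.

**Lemma 4.** *Let $l\in K_\alpha$, let $\Delta\in\{1,\dots,n\}$ and put $s=\lceil n/\Delta\rceil$. There are a potential $\pi$ and a convex combination $d$ of at most $n^2$ vectors $d^G$, with each $G$ a $\Delta$-block order, such that $l+\partial\pi\ge\frac{\alpha}{\rho s}\,d$.*

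*Proof.* After adding a potential we may assume $l\ge0$. By the theorem above and the separation theorem (as in [3]), $\rho l/\alpha$ dominates a convex combination of indicator vectors of feedback arc sets. Each such set contains the backward arcs of a linear order.

Consider one such order, with ranks $r(v)\in\{0,\dots,n-1\}$. Adding $\partial r/n$ to the indicator of its backward arcs gives the vector with entries $((r(v)-r(u))\bmod n)/n$.

Arrange the vertices on a circle in this order. Cut the circle into $s$ intervals of at most $\Delta$ vertices, rotate the cuts uniformly at random, and let $G$ be the resulting block order. An arc $uv$ is missing from $G$ exactly when one of the $(r(v)-r(u))\bmod n$ gaps from $u$ to $v$ is cut. Each gap is cut with probability $s/n$, so $\mathbb E\,d^G$ is at most $s$ times the vector above.

Average over the orders and apply Carathéodory's theorem. ∎

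### 5.2 Routing the constraints

**Lemma 5.** *Let $1\le\Delta\le n$ and $2\le B\le n$ be integers, and put $\kappa=(32\log_2n)^{\lceil\log_Bn\rceil}$. There is a random system of $(n^2+n\Delta^2)B^2\log^{O(1)}n$ linear constraints, on $d\in\mathbb R_{\ge0}^A$ and auxiliary variables, such that:*

1. *every solution has $d(C)\ge1/\kappa$ for all cycles $C$;*
2. *for each fixed $\Delta$-block order $G$, the vector $d^G$ extends to a solution w.h.p.*

*Proof.* **Random choices.** Choose independent uniform functions $g_1,\dots,g_\lambda:V\to[4\Delta]$ and $\gamma:V\to[\Delta]$. The $4\Delta\lambda$ fibres of the $g_i$ are called *test sets*. Let $S(i,v)$ be the fibre of $g_i$ that contains $v$.

Put $h=\lceil\log_2(\lambda^2n\Delta B)\rceil\le4\log_2n$. The butterfly network has levels $0,\dots,h$, each a copy of $\{0,1\}^h$. A link from level $i-1$ to level $i$ may change only bit $i$. The *route* from $y$ at level 0 to $y'$ at level $h$ visits, at level $i$, the first $i$ bits of $y'$ followed by the last $h-i$ bits of $y$. Two routes with a common start that meet at some level agree at all earlier levels. Random routing of this kind goes back to Valiant and Brebner [18], and Goemans [8] used sorting networks to build formulations.

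Create terminals $\mathrm{in}(v,\sigma)$ and $\mathrm{out}(v,\sigma)$ for $v\in V$ and $\sigma\in[\Delta]$. Take $2\lambda B$ copies of the network. In each copy, independently place each input terminal at a uniform node of level 0 and each output terminal at a uniform node of level $h$. In each copy, the arc $uw$ is assigned the route from $\mathrm{in}(w,\gamma(u))$ to $\mathrm{out}(u,\gamma(w))$.

**Constraints.** We use nonnegative variables $z_e$ for each link $e$, $p^S_v$ for each test set $S$ and vertex $v$, and $P^S_y$ for each test set $S$ and node $y$. The intended meaning of $p^S_v=1$ is that $v$ cannot reach $S$ in $G$.
$$
\begin{aligned}
&d_{uv}+d_{vu}\ge1&&uv\in A,&&\text{(a)}\\
&p^S_v=0&&v\in S,&&\text{(b)}\\
&d_{uv}\le\tfrac2\lambda\textstyle\sum_ip_u^{S(i,v)}&&uv\in A,&&\text{(c)}\\
&z_e\le d_{uw}&&e\text{ on a route of }uw,&&\text{(d)}\\
&P^S_y\le p^S_w&&y\text{ carries a terminal }\mathrm{in}(w,\cdot),&&\text{(e)}\\
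&P^S_{y'}\le P^S_y+z_e&&e=(y,y')\text{ a link},&&\text{(f)}\\
&(1-1/B)\,p^S_u\le\operatorname{avg}P^S_{\mathrm{out}(u,\sigma)}&&u\in V,\ \sigma\in[\Delta].&&\text{(g)}
\end{aligned}
$$
The average in (g) is over the copies.

Family (d) is shared by all test sets and has $O(\lambda Bhn^2)$ members. Families (e), (f) and (g) have $O(\Delta\lambda\cdot\lambda B\cdot h2^h)$ members. Together with the remaining constraints, this gives the stated size.

**Soundness.** Follow the route of $uw$ in every copy. Constraints (d)–(g) give
$$(1-1/B)\,p^S_u\le p^S_w+h\,d_{uw}.$$
Let $\Pi$ be a simple path from $u$ to $v$ with at most $B$ arcs, and let $S$ contain $v$. By (b) and $(1-1/B)^{-B}\le4$, we get $p^S_u\le4h\,d(\Pi)$. Then (c) gives $d_{uv}\le8h\,d(\Pi)$.

By induction, $d_{uv}\le(8h)^jd(\Pi)$ for simple paths with at most $B^j$ arcs. Hence $d_{uv}\le\kappa\,d(\Pi)$ for all simple paths. If a cycle $C$ consists of an arc $vu$ and a path from $u$ to $v$, then (a) gives $1\le\kappa\,d(C)$.

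**Completeness.** Fix $G$ and put $d=d^G$. Let $N[u]$ consist of $u$ and its out-neighbours in $G$, so that $|N[u]|\le\Delta$. Call a link *used* if it lies on a route of an arc of $G$. Give all auxiliary variables values in $\{0,1\}$ as follows.

- Set $p^S_u=0$ exactly when $N[u]$ meets $S$.
- Set $z_e=0$ exactly when $e$ is used.
- Set $P^S_y=0$ exactly when $y$ can be reached along used links from a terminal $\mathrm{in}(w,\cdot)$ with $p^S_w=0$.

Constraints (a), (b), (d), (e) and (f) hold by construction.

Constraint (c) is trivial if $uv\in G$. Otherwise $v\notin N[u]$, so the sets $S(i,v)$ miss $N[u]$ independently, each with probability at least $3/4$. Thus all constraints (c) hold w.h.p.

It remains to check (g). W.h.p. over $\gamma$, each output terminal receives at most $2\lambda$ arcs of $G$. Fix such a $\gamma$ and a terminal $o=\mathrm{out}(u,\sigma)$. In one copy, let $\mathcal R$ be the set of routes of the arcs of $G$ assigned to $o$. Call the routes of the other arcs of $G$ *foreign*. The copy is *clean* if none of the following occurs:

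1. A foreign route ends at the node of $o$.
2. A foreign route meets a route in $\mathcal R$, and their input terminals differ.
3. The input terminal of a route in $\mathcal R$ shares its node with another input terminal.

Each coincidence involved, at a given level, has probability $2^{-h}$. So the copy fails to be clean with probability at most
$$\big(1+2\lambda(h+1)+2\lambda\big)\,n\Delta\,2^{-h}\le\frac{2h+5}{\lambda B}.$$
The expected number of such copies is $O(\log n)$. W.h.p. there are at most $2\lambda$ of them, which is a $1/B$ fraction.

In a clean copy, let $Y$ consist of the node of $o$ and all nodes on routes in $\mathcal R$. We claim that a used link with its head in $Y$ also has its tail in $Y$. This is clear for links on routes in $\mathcal R$. If a foreign route visits $Y$, then, since events 1 and 2 do not occur, it does so on a route in $\mathcal R$ with the same input terminal. The two routes agree up to that node, which proves the claim.

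Since event 3 does not occur, $o$ can therefore be reached only from terminals $\mathrm{in}(w,\cdot)$ with $uw\in G$. Suppose $p^S_u=1$. By transitivity $N[w]\subseteq N[u]$, so $p^S_w=1$ for all these $w$. Hence $P^S_o=1$ in every clean copy, and (g) holds. If $p^S_u=0$, then (g) is trivial. A union bound over the terminals finishes the proof. ∎

### 5.3 Putting it together

*Proof of Theorem 3.* Take $B=\lceil2^{\sqrt{\log n\log\log n}}\rceil$. Then $B$ and $\kappa\rho$ are both $2^{O(\sqrt{\log n\log\log n})}$. If $\alpha<\kappa\rho$, the formulation of Proposition 1 is small enough.

Otherwise put $\Delta=\lceil n/\lfloor\alpha/(\kappa\rho)\rfloor\rceil=O(\kappa\rho n/\alpha)$. Use the system of Lemma 5 together with
$$l+\partial\pi\ge\kappa d.$$
This has the stated size, and every solution satisfies $l(C)\ge\kappa\,d(C)\ge1$.

Now let $l\in K_\alpha$. Since $\lceil n/\Delta\rceil\le\alpha/(\kappa\rho)$, Lemma 4 supplies $\pi$ and $d$ that satisfy the new constraint. They do not depend on the random choices. W.h.p. each of the at most $n^2$ vectors $d^G$ that make up $d$ extends to a solution. By convexity, so does $d$. ∎

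## 6 Application: Online Learning of Matchings

Consider the learner of [5] with zero-one loss. Edge weights are inner products of feature vectors with a parameter vector $\theta$, which is initially zero. After a mistake, the learner moves to the nearest $\theta$ under which the correct matching has margin 1. We let it move instead to the nearest $\theta$ whose arc lengths are accepted by the formulation of Theorem 3.

**Corollary 1.** *Fix a sequence of polynomially many examples on $K_{n,n}$, in which the total feature vector of every matching has norm at most $R$. Suppose that $\theta^*$ gives every correct matching a margin $\delta^*>0$. Then w.h.p. all updates are feasible, and the number of mistakes is at most*
$$4\alpha^2\Big(\frac{R\,\|\theta^*\|_2}{\delta^*}\Big)^2.$$

*Proof.* This is the standard projection argument. W.h.p. the vector $u=\alpha\theta^*/\delta^*$ is accepted for every example. Each update $\theta\to\theta'$ is then a projection onto a closed convex set containing $u$, so
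$$\|\theta'-u\|_2^2\le\|\theta-u\|_2^2-\|\theta'-\theta\|_2^2.$$
The lead of the correct matching over the mistaken prediction rises from at most 0 to at least 1. Hence $\|\theta'-\theta\|_2\ge1/(2R)$. Summing over the mistakes gives the bound. ∎

With $n^{2+o(1)}$ constraints per update, the bound is thus $n$ times the one for an exact margin. The same argument for the Hamming formulation gives a factor $n^2$.
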